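# The LRU Ratchet: Tight Limits on Learning-based CDN Admission

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learned CDN cache managers such as Darwin keep LRU eviction and adapt only the admission policy, aiming to match the best admission expert as traffic changes. We determine how closely this aim can be met in the worst case, for an exact LRU cache of capacity $C$ with object sizes in $\{1,\dots,\Delta\}$ and no expiration.

On arbitrary traces, the optimal competitive ratio in hits against the best of $K$ experts is $\Theta(\min\{K,\log 2\Delta\})$. For fixed $K$ it tends to exactly $K$ as $\Delta$ grows, so learning guarantees no more than guessing an expert. Even with the trace known in advance, admission can lose a tight factor $\Theta(\log 2\Delta)$ to optimal caching.

For $T$ requests that are i.i.d. within each of $m\ge2$ segments, and fixed $\Delta\ge2$, the minimax regret in hits against the best size threshold of each segment is $T^{1-1/\Delta}(mC)^{1/\Delta}$ up to logarithmic factors. This holds for catalogs of at most $T$ objects when $T/m$ lies between a large multiple of $C$ and a small multiple of $C^{\Delta+1}$. Allowing the cache to skip promotion on a hit restores square-root regret on every trace.

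**KEYWORDS:** Content Delivery Networks, Cache Admission, Online Learning, Lower Bounds

## 1 INTRODUCTION

A CDN server keeps popular objects in a small in-memory cache. Object sizes span several orders of magnitude, and load balancers keep changing the traffic that the server sees. AdaptSize [3], RL-Cache [12] and Darwin [6] respond by learning which objects to admit, while leaving eviction to LRU.

Darwin states the goal explicitly: stay within about one percent of the best policy in hindsight for the current traffic. It deploys candidate policies, called *experts*, one after another. Its analysis assumes that a deployment lasts long enough for the cache to forget the previous one. The remaining difficulty is then statistical.

We show that an LRU cache need not forget. An admission policy is consulted only on misses, so it has no direct way to remove an object that keeps getting hits. It can push the object out only by admitting enough bytes between two of those hits. This gets harder as fewer unwanted objects remain. We call the effect the *LRU ratchet*, and we determine its cost:

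1. On arbitrary traces, the best learner obtains a $1/\Theta(\min\{K,\log2\Delta\})$ fraction of the best expert's hits in the worst case (Theorem 1).
2. A clairvoyant admission policy obtains a $1/\Theta(\log2\Delta)$ fraction of the optimal cache's hits in the worst case (Theorem 2).
3. On piecewise i.i.d. traffic with $nC$ requests per segment on average, the optimal hit-rate deficit is $n^{-1/\Delta}$ up to logarithmic factors. Here $\Delta\ge2$ is fixed and $n$ is large but at most a small multiple of $C^\Delta$. The exponent changes with the caching objective (Theorem 3).
4. Control over promotion removes the obstruction for online learners (Theorem 4).

The experts in the lower bounds are plain size thresholds. The bounds apply to learners with unlimited memory, computation and shadow caches.

## 2 BACKGROUND

### 2.1 Cache Model

The capacity $C$ is an integer. Each object $x$ has an integer size $s_x\in\{1,\dots,\Delta\}$, where $\Delta\le C$. We write $\mathrm{vol}(Y)$ for the total size of a set $Y$. Caches start empty.

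A hit *promotes* the object to the most recent position. On a miss, the admission policy either bypasses the object, leaving the cache unchanged, or admits it. An admission evicts least recent objects until the new one fits. We use two immediate properties of LRU.

- **(P1)** When $x$ is evicted, the resident objects and the incoming object have total size above $C$. Each of them other than $x$ has been hit or admitted since the last request to $x$.
- **(P2)** While $x$ stays resident and unrequested, no object hit or admitted after its last request is evicted.

An *expert* is a deterministic online admission policy, evaluated on its own LRU cache over the whole trace. The *threshold expert* $E_s$ admits exactly the objects of size at most $s$. A *learner* is any randomized online admission policy. Traces do not depend on the learner's random choices.

### 2.2 Objectives and Traffic

**Arbitrary traces.** Let $H$ count hits. Call $r$ *achievable* if every set of $K$ experts has a learner $\mathcal A$ and a constant $b$ such that, on all traces,
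$$\mathbb E\,H(\mathcal A)\ge \tfrac1r\max_{E}H(E)-b .$$
Let $r^*(K,\Delta,C)$ be the infimum of the achievable ratios.

**Other objectives.** More generally, let a hit on an object of size $s$ be worth $v(s)=s\,u(s)$. The value per byte $u$ is nonincreasing, with $u(1)=1$ and $u(\Delta)=1/\Lambda$. The object hit rate has $\Lambda=\Delta$, the byte hit rate has $\Lambda=1$, and positive combinations of the two lie in between.

**Piecewise i.i.d. traffic.** The $T$ requests are independent and come from a catalog of at most $T$ objects. They form at most $m$ consecutive segments, each with a fixed distribution. A learner's *regret* is
$$\sum_{\text{segments}}\ \max_s\ \mathbb E[\text{value of }E_s\text{ in the segment}]\;-\;\mathbb E[\text{value of the learner}].$$
Let $R^*$ be the minimax regret when the learner knows $T$ and $m$.

## 3 MOTIVATION

### 3.1 A Cache That Does Not Forget

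Consider a synthetic workload at Darwin's scale: a 100MB cache, objects of 20KB and 5MB, and an epoch of $10^8$ requests. Suppose that a burst of downloads has filled the cache with 20 large objects. The traffic then becomes i.i.d. Each large object receives 1% of the requests, and 5000 small objects share the other 80% equally.

The 20KB threshold expert has a hit rate of almost 80%. In contrast, *every* online admission policy that starts from the filled cache has an expected hit rate below 42% over the epoch. This includes switching to the 20KB threshold immediately.

To see why, note that by (P1) the number of large residents can drop below 13 only if some large object goes unrequested during more than 1750 small requests. The probability of this during the epoch is at most
$$(2\cdot10^7+20)(80/81)^{1750}<0.01 .$$
With $X\ge13$ large residents, the hit probability is at most $0.8-0.03X\le0.41$.

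### 3.2 What a Learner Can Still Do

A learner could hedge by admitting only part of each traffic class. It could also fill the cache deliberately to force evictions, or wait for unusually long gaps between requests. Table 1 shows the best that any such strategy can achieve.

| Control | Arbitrary traces | Piecewise i.i.d. regret |
|---|---|---|
| Admission | ratio $\Theta(\min\{K,\log2\Delta\})$ | $\tilde\Theta\big(T^{1-1/\Delta}(mC)^{1/\Delta}\big)$ |
| Admission and promotion | regret $\tilde O(\sqrt{CT})$ | $\tilde O(\sqrt{mCT})$ |

**Table 1:** Guarantees for object hits. Theorem 3 gives the parameter range for the upper right entry.

## 4 LEARNER DESIGN

### 4.1 Arbitrary Traces

**Following an expert.** We use multiplicative weights with rare switches [5, 8, 10]. The *follower* has parameters $\gamma\le1/C$ and $\alpha\in[0,1]$. At request $t$ it follows a random expert $I_t$ with law $\pi_t$, where $\pi_1$ is uniform. It then observes a gain $\phi_t(k)\in[0,1]$ for each expert $k$, using shadow caches.

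Let $\bar\phi_t=\sum_k\pi_t(k)\phi_t(k)$. With probability $\gamma\bar\phi_t/(1+\gamma\bar\phi_t)$, the follower redraws its expert in proportion to $\pi_t(k)\phi_t(k)$. After that, with probability $\alpha$, it redraws uniformly.

Copying the followed expert's admissions does not suffice, because leftover objects can cause thrashing. Algorithm 1 therefore restricts itself to a random sample of one size class. Leftover objects can then displace wanted ones only by earning comparable hits themselves.

**Algorithm 1: Sample and Follow**

1. Choose one of the $1+\lfloor\log_2\Delta\rfloor$ size classes $[2^j,2^{j+1})$ uniformly.
2. Sample each object of that class independently with probability $1/24$.
3. Run the follower with $\gamma=1/(2C)$ and $\alpha=0$. An expert gains 1 when it hits on any object of the class.
4. Admit a missed object if and only if it is sampled and $I_t$ holds it after serving the request.

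### 4.2 Piecewise i.i.d. Traffic

Set $n=T/(mC)$, $\varepsilon=n^{-1/\Lambda}$ and $L=6\ln T$. Define $d(p,q)=\max_x|\sqrt{p_x}-\sqrt{q_x}|$.

Given popularity estimates $q$, sort the objects by decreasing *index* $q_xu(s_x)$. The *target* $S(q)$ is the longest prefix that has volume at most $C$ and all indices at least $\varepsilon/C$. Each change of target creates leftover objects, so Algorithm 2 changes it only when the estimate is refuted.

**Algorithm 2: Commit and Drain**

1. Start a phase with $q=0$.
2. Admit a missed object if and only if it belongs to $S(q)$.
3. After each request, consider the empirical distribution $\hat p_w$ of the last $w$ requests, for every $w$ up to the length of the current phase.
4. If $d(\hat p_w,q)>3\sqrt{L/w}$ for some $w$, replace $q$ by the empirical distribution of the whole phase and start a new phase.

### 4.3 Theoretical Results

**Theorem 1.** *For all $K\ge1$ and $C\ge\Delta\ge1$,*
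$$\tfrac1{12}\min\{K,\,1+\lfloor\log_{128}\Delta\rfloor\}\ \le\ r^*(K,\Delta,C)\ \le\ \min\{K,\,256(1+\lfloor\log_2\Delta\rfloor)\}.$$
*For fixed $K$, $r^*(K,\Delta,C)\to K$ as $\Delta\to\infty$, uniformly in $C\ge\Delta$. Both lower bounds use only threshold experts. They remain valid if $b$ is replaced by any term sublinear in the trace length.*

In particular, for large $\Delta$, sublinear regret is impossible even against two size thresholds.

The next result removes all uncertainty about the trace. Let $\mathrm{ADM}$ be the most hits that any sequence of admission decisions obtains under LRU. Let $\mathrm{OPT}$ be the most hits of a cache that loads objects only on request but may bypass and evict freely.

**Theorem 2.** *For all $C\ge\Delta\ge1$, the supremum of $\mathrm{OPT}/\mathrm{ADM}$ over traces with $\mathrm{OPT}>0$ is $\Theta(\log2\Delta)$, with absolute constants.*

Random traffic eventually lets unwanted objects leave. The third result determines how fast.

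**Theorem 3.** *For each $\Delta\ge2$ there are positive constants $c,c',n_0$ with the following property. For every objective with $2\le\Lambda\le\Delta$, every $m\ge2$, and all $T,C$ such that $n=T/(mC)$ lies in $[n_0,\,C^\Lambda/n_0]$,*
$$c\,\frac{T\,n^{-1/\Lambda}}{\ln n}\ \le\ R^*\ \le\ c'\,T\,n^{-1/\Lambda}\ln^5T .$$
*The lower bound holds even if the learner knows all segments and distributions in advance. Algorithm 2 attains the upper bound, even against the best fixed cache content for each segment's distribution.*

For $\Lambda>2$, the limiting cost therefore comes from changing the cache's content. Better traffic prediction cannot improve the exponent.

Finally, suppose that on a hit the learner may leave the LRU order unchanged. The standard method for combining paging algorithms [5] then applies.

**Theorem 4.** *With control over promotion, for any $K$ experts and any $m$ and $T\ge2$, there is a learner with the following guarantee. On every trace of length $T$, its expected value is at least that of the best sequence of experts with at most $m-1$ changes, minus*
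$$O\Big(\max_s v(s)\,\sqrt{mCT\ln(2KT)}\Big).$$

All proofs are in Appendix A.

## 5 RELATED WORK

**Learned Admission.** Darwin's guarantees [6] concern a bandit model in which an expert's mean reward does not depend on earlier deployments. Our results show that this model can fail for an LRU cache. They do not contradict Darwin's measurements. The closest analysis is by Neglia, Carra and Michiardi [14]. They show that annealed probabilistic admission converges to the knapsack optimum for stationary traffic, under the characteristic time approximation. Theorem 3 gives the optimal finite-time rate for the exact cache. Li et al. [13] study accuracy and mixing times of particular policies with equal sizes.

**Online Caching.** Paschos et al. [15] prove $\Theta(\sqrt{CT})$ regret against a static cache when sizes are equal and the learner sets the content directly. Blum and Burch [5] combine paging algorithms with full control over eviction, and Theorem 4 adapts their approach. Our follower combines rare switching [8] with fixed share [10]. Gu et al. [9] showed that hints on every access let an LRU-like cache emulate optimal replacement.

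**Techniques.** Choosing a random class is due to Awerbuch et al. [1], and size classes for caching appear in Irani [11]. Our restart test resembles adaptive windowing [4]. Viewing offline hits as intervals is standard [2]. Logarithmic lower bounds are known for online knapsack [16], where acceptance is irrevocable by definition. In LRU it is only partly irrevocable, and the main work in our lower bounds is to limit how much can be undone.

## 6 CONCLUSION

With variable object sizes, admission alone cannot make an LRU cache track the best expert on arbitrary traces. On piecewise i.i.d. traffic it can, but the worst-case rate for object hits has exponent $1/\Delta$. Letting the admission decision also govern promotion removes both limits.

Our lower bounds use constructed workloads and exact LRU without expiration. How often the ratchet matters in production, and which other eviction rules share it, remain open.

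## A APPENDIX

### A.1 Lower Bounds in Theorems 1 and 2

**The trace.** Fix $M\ge2$ and integers $g_1,\dots,g_{M-1}\ge2$. For *levels* $i=1,\dots,M$, define
$$P_1=1,\qquad P_{i+1}=g_iP_i,\qquad \sigma_i=(P_M/P_i)^2,\qquad \rho_i=\frac{C}{\sigma_iP_i}.$$
Thus $\rho_{i+1}=g_i\rho_i$. Assume $\sigma_1\le\Delta$, and put $\eta=\sigma_1/C$. Level $i$ consists of $N_i=\lfloor C/\sigma_i\rfloor$ objects of size $\sigma_i$.

We place requests on a continuous time axis and break ties in any fixed way. There are $M$ consecutive epochs, whose lengths $D_1,\dots,D_M$ are multiples of $P_M$. From the start of epoch $i$ until the trace ends, level $i$ is requested round-robin at evenly spaced times. Each of its objects is requested once every $P_i$ time units.

Through the end of epoch $e$, the expert $E_{\sigma_e}$ admits only level $e$, which fits in the cache. Its number of hits in epoch $e$ is therefore
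$$N_eD_e/P_e-N_e\ \ge\ (1-\eta)\rho_eD_e-C. \tag{1}$$

Now fix any sequence of admission decisions. Let $y_i(t)$ be the fraction of the capacity occupied by level $i$ at time $t$. Let $F_j(t)=1-\sum_{i\le j}y_i(t)$.

**Lemma 5 (ratchet).** *For $j<M$, let $b_j=2/g_j+2\eta$. Then $\max\{F_j(t),b_j\}$ never increases.*

*Proof.* Only an admission that evicts an object of level at most $j$ can increase $F_j$. Let $x$ be the last such victim of that admission. It was requested within the preceding $P_j$ time units.

By (P1), the residents and the incoming object then have volume above $C$, and all were requested in that time window. Those of levels above $j$ have volume at most
$$\sum_{i>j}\sigma_i\Big(N_i\frac{P_j}{P_i}+1\Big)\le\frac{2C}{g_j}+\sigma_1 .$$
Removing $x$ frees at most $\sigma_1$. So after the admission, levels $1,\dots,j$ occupy more than $C-2C/g_j-2\sigma_1$. That is, $F_j<b_j$. ∎

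Define
$$h_e=\max_{t\text{ in epoch }e}\ \sum_{i\le e}\frac{\rho_i}{\rho_e}\,y_i(t),$$
and let $t_e$ attain the maximum.

A hit on a level-$i$ object requires that object to have been resident for the preceding $P_i$ time units. For each object, these intervals are disjoint, and all but at most one of those ending in epoch $e$ lie inside it. So level $i$ contributes at most $N_i+\rho_i\int_{\text{epoch }e}y_i(t)\,dt$ hits. Since $\sum_iN_i\le2C$,
$$\text{hits in epoch }e\ \le\ \rho_eD_eh_e+2C. \tag{2}$$

For $z\in[0,1)$, call $j$ a *$z$-barrier* if $j=M$ or $b_j\le z$. Let $\ell(z)$ be the least integer such that $\{e,\dots,e+\ell(z)-1\}$ contains a $z$-barrier for every $e\le M$.

**Lemma 6.** *With $g=\min_jg_j$, every admission sequence satisfies*
$$\sum_{e=1}^Mh_e\le\int_0^1\ell(z)\,dz+\frac1{g-1}.$$

*Proof.* Let $\iota_e(z)$ be the least $i\le e$ with $F_i(t_e)\le z$. Set $w_e(z)=\rho_{\iota_e(z)}/\rho_e\le1$, or $w_e(z)=0$ if there is no such $i$. The set of $z$ with $\iota_e(z)=i$ is $[F_i(t_e),F_{i-1}(t_e))$, which has length $y_i(t_e)$. Hence $h_e=\int_0^1w_e(z)\,dz$.

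Fix $z$. Let $e_0$ be the first epoch with $w_{e_0}(z)>0$, if there is one, and let $j$ be the first $z$-barrier with $j\ge e_0$. Epochs $e_0,\dots,j$ contribute at most $\ell(z)$ to $\sum_ew_e(z)$.

If $j<M$, then $F_j(t_{e_0})\le z$ and $b_j\le z$. Lemma 5 gives $F_j(t_e)\le z$ for every $e>j$. Hence $\iota_e(z)\le j$ and $w_e(z)\le g^{-(e-j)}$. These terms sum to at most $1/(g-1)$. Integrating over $z$ completes the proof. ∎

We use two choices of parameters.

*(a) Barriers at every scale.* Let $g_j=2\cdot4^{\nu(j)}$, where $2^{\nu(j)}$ is the largest power of two dividing $j$. Take $2\le M\le1+\log_{128}\Delta$. Since $\sum_{j<M}\nu(j)\le M-1$,
$$\sigma_1\le64^{M-1}\le2^{1-M}\Delta .$$
Thus $\eta\le1/2$ and $\eta M\le1$.

If $z-2\eta\in[4^{-k},4^{1-k})$, every multiple of $2^k$ below $M$ is a $z$-barrier, so $\ell(z)\le2^k$. For $z\le2\eta$ we use $\ell(z)\le M$. Lemma 6 gives
$$\sum_eh_e\le2\eta M+\sum_{k\ge1}3\cdot4^{-k}2^k+1\le6. \tag{3}$$

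*(b) Uniformly strong barriers.* Let all $g_j=g$, and suppose $\Delta\ge g^{2(M-1)}$. Then $\ell(z)=1$ for $z\ge2/g+2\eta$, so
$$\sum_eh_e\le1+M(2/g+2\eta)+\frac1{g-1}. \tag{4}$$

**Lower bounds in Theorem 1.** Repeating one object shows that $r^*\ge1$. This handles the cases in which the choice of $M$ below equals 1.

Otherwise use the experts $E_{\sigma_1},\dots,E_{\sigma_M}$, with repetitions if $M<K$. Set $D_e=D^eP_M$ and let the integer $D$ tend to infinity. Suppose that a learner achieves ratio $r$ with a sublinear additive term.

Apply its guarantee to the trace truncated after epoch $e$. This trace has length $O(D_e)$, and its earlier epochs contain $o(D_e)$ requests. Being online, the learner behaves on it as on the full trace. By (1) and (2),
$$\mathbb E\,h_e\ge(1-\eta)/r-o(1)\qquad\text{for every }e .$$
Sum over $e$. With $M=\min\{K,1+\lfloor\log_{128}\Delta\rfloor\}$, inequality (3) gives $r\ge M/12$. With $M=K$, inequality (4) gives
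$$r\ge\frac{K(1-\eta)}{1+K(2/g+2\eta)+1/(g-1)},\qquad \eta\le\frac{g^{2(K-1)}}{\Delta}.$$
Letting $\Delta\to\infty$ and then $g\to\infty$ gives $\liminf r^*\ge K$, uniformly in $C$. ∎

**Lower bound in Theorem 2.** Use (a) with $M=1+\lfloor\log_{128}\Delta\rfloor$. The case $M=1$ is trivial. Set $D_e=DP_M^2/P_e$, so that $Q=\rho_eD_e$ does not depend on $e$.

By (2) and (3), $\mathrm{ADM}\le6Q+2CM$. Keeping only level $e$ during epoch $e$ gives $\mathrm{OPT}\ge M(Q/2-C)$, as in (1). Letting $D\to\infty$ shows that the supremum is at least $M/12$. ∎

### A.2 Upper Bounds in Theorems 1, 2 and 4

Fix a size class $[\sigma,2\sigma)$ with $\sigma\le C$, and put $k=\lfloor C/\sigma\rfloor$. Any cache holds at most $k$ objects of this class.

Suppose that some requests to the class are *marked*. A *pair* consists of two consecutive requests to one object, the first of them marked. A pair is *short* if at most $2k$ other objects have marked requests strictly inside it.

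**Lemma 7.** *Sample each object of the class with probability $1/24$, independently of the other objects and of the marks. Admit exactly on marked misses to sampled objects. The expected number of hits is at least $1/96$ times the number of short pairs.*

*Proof.* Let $\kappa=\lceil k/6\rceil$. Call a pair *clean* if its object is sampled and at most $\kappa-1$ other sampled objects have marked requests inside it. By Markov's inequality, a short pair is clean with probability at least
$$\tfrac1{24}\Big(1-\tfrac{2k}{24\kappa}\Big)\ge\tfrac1{48}.$$

The object of a clean pair is resident after the first request. Suppose that the second request misses, so the object was evicted in between. All sizes are below $2\sigma$. By (P1), at least $\max\{1,\lfloor k/2\rfloor\}\ge2\kappa-1$ other objects were hit or admitted inside the pair. At most $\kappa-1$ of them were admitted there. So the pair contains at least $\kappa$ hits.

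Each request lies strictly inside at most $\kappa$ clean pairs. Indeed, those pairs belong to distinct sampled objects, and the earliest contains the marked first requests of all the others.

Double counting shows that the clean pairs ending in a miss number at most the total hits. So do the clean pairs ending in a hit. The hits are therefore at least half the number of clean pairs. ∎

**Lemma 8.** *Let $G$ be the follower's total gain and $N$ its number of switches. Consider the Markov chain on experts that starts uniformly and is redrawn uniformly with probability $\alpha$ at each step. If a sequence of experts has gain $G^*$ and probability $Q>0$ under this chain, then*
$$\mathbb E[G-CN]\ge(1-\gamma C)\Big((1-\gamma/2)G^*-\frac{\ln(1/Q)}\gamma\Big)-\alpha CT .$$

*Proof.* The law of the followed expert satisfies
$$\pi_{t+1}(i)=(1-\alpha)\frac{\pi_t(i)(1+\gamma\phi_t(i))}{1+\gamma\bar\phi_t}+\frac\alpha K .$$
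Unrolling this recursion shows that $\prod_t(1+\gamma\bar\phi_t)$ is the expectation of $\prod_t(1+\gamma\phi_t(i_t))$ under the chain. Using $x-x^2/2\le\ln(1+x)\le x$ and $\mathbb E\,G=\sum_t\bar\phi_t$, we get
$$\gamma\,\mathbb E\,G\ge\ln Q+\gamma(1-\gamma/2)G^* .$$
Finally, $\mathbb E\,N\le\gamma\,\mathbb E\,G+\alpha T$. ∎

**Upper bound in Theorem 1.** Running one uniformly chosen expert achieves ratio $K$.

For Algorithm 1, fix the class. Mark a request $t$ to the class if $I_t$ holds its object afterwards. The marks do not depend on the sample. Suppose that $I_t$ hits on a class object $x$ whose previous request was at time $t'$.

If there was no switch between $t'$ and $t$, then $t'$ is marked. By (P2), every object marked in between is still in that expert's cache at time $t$. So the pair is short.

Otherwise, charge the hit to the last switch. At that switch $x$ was in the new expert's cache, and $t$ is its first request since. Each switch is charged at most $C$ times.

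There are thus at least $G-CN$ short pairs. Apply Lemma 8 with $\gamma=1/(2C)$, $\alpha=0$ and $Q=1/K$, and then Lemma 7. The expected number of hits is at least
$$\tfrac1{96}\big(\tfrac38G^*-C\ln K\big),$$
where $G^*$ counts the hits in this class of the expert that is best overall. Averaging over the classes gives ratio $256(1+\lfloor\log_2\Delta\rfloor)$. ∎

**Upper bound in Theorem 2.** Choose a class in which the optimal cache has $H\ge\mathrm{OPT}/(1+\lfloor\log_2\Delta\rfloor)$ hits. For each such hit, mark the previous request to its object. This creates $H$ pairs, and the optimal cache holds the object throughout each.

Every marked request therefore lies inside at most $k$ pairs. So at most $H/2$ pairs contain more than $2k$ marked requests, and at least $H/2$ are short. By Lemma 7, some outcome of the sampling gives at least $H/192$ hits. ∎

**Proof of Theorem 4.** Let an expert's gain be the value it earns divided by $\max_sv(s)$. Mark a request, of any size, if the followed expert holds its object afterwards. Admit or promote exactly on marked requests.

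Consider a hit of the followed expert on $x$, with no switch since the previous request to $x$. That request placed $x$ in our most recent position. By (P2), $x$ and all objects marked since are in the expert's cache, so they have volume at most $C$. Our cache therefore has not evicted $x$. Charging the other hits to switches as before, our normalized value is at least $G-CN$.

Take $\alpha=1/T$. A sequence with at most $m-1$ changes has
$$Q\ge K^{-1}(KT)^{1-m}(1-1/T)^T\ge(2KT)^{-m}.$$
Apply Lemma 8 with $\gamma=\sqrt{m\ln(2KT)/(CT)}$. If this exceeds $1/C$, the claimed bound is trivial. ∎

### A.3 Lower Bound in Theorem 3

From here on, implicit constants depend only on $\Delta$. Set
$$\beta=\frac1{\ln n},\qquad a=(1-\beta)\Lambda,\qquad B=\Big\lfloor\frac{C}{3\Delta}(12\Delta n)^{-1/a}\Big\rfloor .$$
For large $n_0$ we have $\beta\le1/2$, so $a\ge1$ and $n^{-1/a}\ge n^{-1/\Lambda}/e$. Because $n\le C^\Lambda/n_0$, it follows that $B\ge1$ and $B=\Omega(Cn^{-1/\Lambda})$. Also $B\Delta\le C$.

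Divide the horizon into $\lfloor m/2\rfloor$ pairs of segments, each segment of length between $nC/2$ and $2nC$. Each pair uses fresh objects: $B$ *large* ones of size $\Delta$ and $C$ *small* ones of size 1. The catalog has at most $mC\le T$ objects.

- The first segment is uniform on the large objects.
- In the second, each small object has probability $\lambda=1/(C+aB)\in[1/(2C),1/C]$, and each large object has probability $a\lambda$.

Let $X_t$ count this pair's large objects in the learner's cache.

**First segment.** By (P1), no large object is evicted here. So $X_t$ is nondecreasing, and $E_\Delta$ misses at most $B$ times. Since $1\le v(\Delta)\le\Delta$, the regret in this segment is at least $-C$.

If $\mathbb EX_t<B/2$ at the end of the segment, the learner misses each request with probability above $1/2$. The regret is then at least $nC/4-C$.

**Second segment.** By (P1), $E_1$ misses each small object at most once. Apart from these misses, it earns $\lambda C$ per request in expectation. The learner's conditional expected value per request is at most
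$$\lambda(C-\Delta X_t)+a\lambda\frac\Delta\Lambda X_t=\lambda C-\beta\lambda\Delta X_t .$$
So the regret in this segment is at least
$$\beta\lambda\Delta\sum_t\mathbb EX_t-C. \tag{5}$$

Fix a large object $x$. A *gap* starts at the beginning of this segment or at a request to $x$, and lasts until the next request to $x$. By (P1), $x$ can be evicted only during a gap that contains at least $C-B\Delta$ distinct small objects.

While $i$ small objects remain unseen in a gap, one of them precedes $x$ with probability $i/(i+a)$. So, given the past, a gap is this long with probability at most
$$\prod_{i=B\Delta+1}^{C}\frac i{i+a}\le\exp\Big(-\sum_{i=B\Delta+1}^C\frac a{i+a}\Big)\le\Big(\frac{B\Delta+1+a}{C+1+a}\Big)^a\le\Big(\frac{3\Delta B}C\Big)^a\le\frac1{12\Delta n}.$$
The expected number of gaps is at most $1+2nCa\lambda\le3\Delta n$. Hence, with probability at least $3/4$ and independently of all earlier segments, no admission decisions can evict $x$.

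Suppose that $\mathbb EX_t\ge B/2$ at the end of the first segment. Then $\mathbb EX_t\ge3B/8$ throughout the second, and (5) is $\Omega(\beta nB)-C$.

**Total.** In both cases the pair has regret $\Omega(\beta nB)-2C$. Since $\Lambda\ge2$ and $n_0$ is large, this is $\Omega(Cn^{1-1/\Lambda}/\ln n)$. Summing over the pairs proves the bound. The instance is fixed, so the learner may know it in advance. ∎

### A.4 Upper Bound in Theorem 3

For an estimate $q$ with target $S=S(q)$, let $\theta$ be the maximum of $\varepsilon/C$ and the indices of the objects outside $S$. Indices are at least $\theta$ on $S$ and at most $\theta$ elsewhere.

If $\theta>\varepsilon/C$, the first excluded object did not fit. In that case $\mathrm{vol}(S)>C-\Delta$ and $\theta C\le\sum_xq_xv(s_x)\le\Delta$. So in all cases,
$$\frac\varepsilon C\le\theta\le\frac\Delta C,\qquad q_x\ge\theta\ \ (x\in S),\qquad q_y\le\Lambda\theta\ \ (y\notin S). \tag{6}$$

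We use one published fact [7]. For i.i.d. requests, the indicators that objects go unrequested in a window are negatively associated, so Chernoff bounds apply to their nonnegative weighted sums. Specifically, let $Z$ be such a sum, with mean $\mu$.

- If the weights are at most $\Delta$, then $\Pr[Z\le\mu/2]\le e^{-\mu/(8\Delta)}$.
- If the weights are at most 1, then $\Pr[Z\ge2\mu+L]\le e^{-L}$.

#### A.4.1 Draining the Cache

**Lemma 9.** *There is a constant $A=A(\Delta)$ with the following property. Fix a distribution $p$, an estimate $q$, any initial cache state, and an integer $i\le T$ such that*
$$i\ge AL^{\Lambda+2}C/\varepsilon,\qquad d(p,q)\le4\sqrt{L/i}.$$
*Serve $i$ independent requests from $p$, admitting exactly the objects of $S=S(q)$. With probability $1-O(T^{-5})$, the objects of $S$ that are absent at the end have total probability*
$$O\big(L^3(C/i)^{1/\Lambda}+L^2/C\big).$$

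*Proof.* We may assume that $C/L$ exceeds a large constant, since otherwise the claim is trivial. For $A\ge16$, the hypotheses and (6) give $d(p,q)\le\sqrt\theta/L$. Put $\lambda=\theta(1-1/L)^2\in[\theta/2,\theta]$. Then
$$p_x\ge\lambda\quad(x\in S),\qquad p_y\le\Lambda\lambda(1+8/L)\quad(y\notin S).$$
For a constant $A_1$ chosen below, define
$$\delta=\max\Big\{\Big(\frac{A_1L^2}{\lambda i}\Big)^{1/\Lambda},\ \frac1C\Big\},\qquad t=\Big\lceil\frac{\ln(1/\delta)}\lambda\Big\rceil,\qquad t'=t-\Big\lceil\frac{\ln(16\Delta L)}\lambda\Big\rceil .$$
Taking $A$ large in terms of $A_1$ ensures $\delta\le1/(16e^2\Delta L)$. Consequently,
$$1\le\lambda t'\le\lambda t\le L,\qquad e^{-\lambda t'}=O(L\delta).$$
For $y\notin S$ we have $p_y=O(1/C)=O(1/L)$ and $p_y\le1/2$. Therefore
$$(1-p_y)^t\ge e^{-p_y(1+p_y)t}\ge c_1\delta^\Lambda,$$
where $c_1>0$ depends only on $\Delta$. Set $A_1=4/c_1$.

The *idle volume* of a window is the volume of the objects of $S$ not requested in it. For a window of length $w$, its mean is $U(w)=\sum_{x\in S}s_x(1-p_x)^w$. The *overflow* is
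$$\omega=\mathrm{vol}(S)+\mathrm{vol}(\text{residents outside }S)-C .$$
It is an integer and never increases.

*Step 1: the overflow falls to $2U(t)$.* Before the last $t$ requests, there are at least $i/(2t)\ge A_1L\delta^{-\Lambda}/2$ disjoint blocks of length $t$. Fix an initial resident $y\notin S$. Call a block *good for $y$* if it has no request to $y$ and its idle volume is at most $2U(t)$.

Conditioning on the absence of $y$ can only lower the mean idle volume. By Markov's inequality, each block is good with probability at least $c_1\delta^\Lambda/2$. The blocks are independent. So, except with probability $Ce^{-L}$, every such $y$ has a good block.

If no object outside $S$ survives all the blocks, then $\omega\le0$. Otherwise, take a survivor and its good block. By (P2), every object of $S$ requested in that block is resident at the block's end. The overflow at that moment is thus at most the block's idle volume. In both cases, $\omega\le2U(t)$ throughout the last $t$ requests.

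*Step 2: recently requested target objects stay.* Let $Z$ be the idle volume of the last $t'$ requests. Since $p_x\ge\lambda$ on $S$, we have $U(t')\ge16\Delta L\,U(t)$.

If $2U(t)<1$, integrality gives $\omega\le0\le Z$. Otherwise $U(t')\ge8\Delta L$. Except with probability $e^{-L}$, we then have $Z\ge U(t')/2\ge2U(t)\ge\omega$.

Suppose that an object of $S$ is requested in this last window and later evicted within it. By (P1), at that moment
$$\mathrm{vol}(S)-Z+\mathrm{vol}(\text{residents outside }S)>C .$$
This says $\omega>Z$, a contradiction. So every object of $S$ that is absent at the end was unrequested in the last window.

*Step 3: those objects have little probability.* Except with probability $Ce^{-L}$, every $x\in S$ with $p_x>L\lambda$ is requested in the last window. The number of unrequested objects of $S$ has mean at most $Ce^{-\lambda t'}=O(L\delta C)$. Since $\delta C\ge1$, this number is $O(L\delta C)$ except with probability $e^{-L}$.

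Their total probability is therefore $O(L^2\lambda C\delta)$. Finally, $\lambda C\le\Delta$ and $\Lambda\ge2$ give
$$\lambda C\delta\le(\lambda C)^{1-1/\Lambda}\Big(\frac{A_1L^2C}i\Big)^{1/\Lambda}+\lambda=O\big(L(C/i)^{1/\Lambda}+1/C\big).$$
The failure probabilities sum to $O(Ce^{-L})=O(T^{-5})$. ∎

#### A.4.2 Summing the Regret

We may assume $L\varepsilon\le1$. Otherwise the trivial bound $\Delta T$ suffices.

**Estimation.** The Bernoulli relative entropy satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. By Chernoff's bound, the empirical frequency of an object over $w$ i.i.d. requests has $|\sqrt{\hat p_x}-\sqrt{p_x}|>\sqrt{L/w}$ with probability at most $2e^{-L}$. A union bound shows that, with probability $1-O(T^{-3})$, every window of length $w$ inside a segment with distribution $p$ satisfies
$$d(\hat p,p)\le\sqrt{L/w}. \tag{7}$$

Assume (7). Suppose that two consecutive completed phases lie in one segment, and that the first has length $\ell$. The window $w$ that ends the second satisfies
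$$3\sqrt{L/w}<\sqrt{L/w}+\sqrt{L/\ell},$$
so $w>4\ell$. Each segment therefore meets $O(L)$ phases.

Call a nonempty intersection of a phase and a segment a *piece*. There are $O(mL)$ pieces. If a piece continues after its $i$-th request, the test did not fire for $w=i$. Hence
$$d(p,q)\le4\sqrt{L/i}. \tag{8}$$

**Quality of the target.** Write $V_p(Y)=\sum_{x\in Y}p_xv(s_x)$, and let $V_p^*$ be its maximum over sets with $\mathrm{vol}(Y)\le C$. Every expert earns at most $V_p^*$ per request in expectation. The regret is thus at most the expected sum, over all requests, of $V_p^*-V_p(\text{cache})$.

For any $Y$ with $\mathrm{vol}(Y)\le C$,
$$V_q(Y)\le\theta C+\sum_xs_x\big(q_xu(s_x)-\theta\big)^+=V_q(S)+\theta\,(C-\mathrm{vol}(S))\le V_q(S)+\varepsilon+\Delta^2/C .$$
Such a set has at most $C$ objects. By Cauchy–Schwarz, $|V_p(Y)-V_q(Y)|\le2\Delta\sqrt C\,d(p,q)$. Together with (8),
$$V_p^*-V_p(S)=O\big(\varepsilon+1/C+\sqrt{LC/i}\big). \tag{9}$$

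**Total.** Consider every start time and every length $i$ that fits in the same segment. Condition on the history at the start time. Whenever its hypotheses hold, apply Lemma 9 to the run in which the current $q$ is kept fixed. This run agrees with Algorithm 2 for as long as the piece lasts. With probability $1-O(T^{-3})$, inequality (7) and all these conclusions hold together. The complementary event contributes $O(1)$ to the regret.

On the good event, consider a request that follows $i\ge AL^{\Lambda+2}C/\varepsilon$ earlier requests of its piece. We have $i\ge C$, $\Lambda\ge2$ and $1/C\le\varepsilon$. So (9) and Lemma 9 bound its contribution by
$$O\big(L^3(\varepsilon+(C/i)^{1/\Lambda})\big).$$
By concavity, these contributions over $O(mL)$ pieces of total length $T$ sum to
$$O\big(L^3\varepsilon T+L^3T(mLC/T)^{1/\Lambda}\big)=O(L^4\varepsilon T).$$

Each remaining request contributes at most $\Delta$. Since $mC=T\varepsilon^\Lambda$, the number of such requests is
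$$O\big(mL\cdot L^{\Lambda+2}C/\varepsilon\big)=O\big(L^5\varepsilon T\,(L\varepsilon)^{\Lambda-2}\big)=O(L^5\varepsilon T).$$
The regret is therefore $O(Tn^{-1/\Lambda}\ln^5T)$. ∎
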